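\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that Rationality Resilient MIS Algorithms Exist, using Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the computation of a Maximal Independent Set (MIS) by rational nodes that would like to belong to the set. Salevemula and Pai gave two algorithms for this task, one based on rock-paper-scissors and one on signed random ranks. Their main theorems state that both are \emph{rationality resilient}. In particular, no node can gain by deviating alone, after any history and under any belief about the past.

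These statements need a correction: as printed, both fail on a path with four nodes after an earlier deviation. We keep the model and the definition of resilience, amend only what nodes do after deviations, and prove both theorems by one short argument. It couples a deviating execution with an honest one so that, whenever the deviation gets a node into the MIS, honest play does too.

For the first algorithm, a union bound gives termination in $O(3^{\Delta}\log n)$ rounds with high probability on $n$-node graphs of maximum degree $\Delta$, improving on $O(3^{4\Delta}\log n)$. For the second, which assumes broadcast communication, known public keys and ideal (unforgeable) signatures, we recover the bound $O(\log n)$.
\end{abstract}

\section{Introduction}

Randomized distributed algorithms usually trust each node to toss its own coins. This trust is misplaced when the nodes care about the outcome. In the Maximal Independent Set (MIS) algorithms of Luby~\cite{Luby} and M\'etivier et al.~\cite{MRSZ}, a node that wants to be in the set can just announce the most favorable toss.

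Salevemula and Pai~\cite{SP} deal with this by letting neighbors produce the random values together. In their first algorithm, a node joins the MIS when it defeats all its undecided neighbors at rock-paper-scissors (RPS). In their second, it joins when its rank is locally smallest, where a rank is the XOR of the node's own string and a string signed by a neighbor. A node that has been cheated takes revenge by aborting. Their main results \cite[Theorems 3.2 and 4.1]{SP} say that both algorithms are \emph{rationality resilient}: they terminate, compute an MIS, give each node a chance to join, and are optimal for every node after every history.

\paragraph*{Challenges in Proving Resilience}
The last of these properties is the delicate one. A deviation may combine biased coins, bad messages and mistimed outputs over many rounds, and it may start from a history in which many nodes have already misbehaved. The proof in~\cite{SP}, which is the only one we know of, sorts deviations into detectable and undetectable ones and histories into three cases. It does so once for each algorithm.

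That analysis misses a case. A node that was told to output $0$ and failed to do so is told to output $0$ again, and a neighbor that believes this has happened can profit by joining out of turn. The equilibrium claim is therefore false for both algorithms exactly as printed. The second algorithm also ignores the profitable use of signed strings that were handed out irregularly. Appendix~\ref{app} gives both examples.

\paragraph*{Our Contributions}
We amend the algorithms at these two points, which arise only after a deviation. A node that has withheld a $0$ now aborts, and a node that holds irregular signed strings uses them. We then prove all four properties of resilience, for all graphs, histories and beliefs.
\begin{itemize}
\item In Section~\ref{sec:rps} we prove the equilibrium property without classifying deviations or histories. We sample the \emph{results} of the games in advance and run the deviating and the honest execution side by side. If the deviator ends up in the MIS, one induction shows that all other nodes produce the same outputs in both executions until it first outputs in either. Honest play then succeeds as well. For RPS, a union bound replaces the edge counting and the two tail inequalities of~\cite{SP}, and gives $O(3^{\Delta}\log n)$ rounds in place of $O(3^{4\Delta}\log n)$.
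\item In Section~\ref{sec:rank} we apply the same theorem to the rank-based algorithm, which takes $O(\log n)$ rounds. As in~\cite{SP}, this algorithm needs broadcast communication and known public keys, and the analysis treats signatures as impossible to forge.
\end{itemize}
The proofs are self-contained and use no lemma of~\cite{SP}.

\section{The LOCAL Model with Rational Nodes}

We use the model of~\cite{SP}. The network is a graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$, and it runs in synchronous rounds. A node is \emph{undecided} in a round if it has produced no output in an earlier round. In each round, the undecided nodes simultaneously send finite messages to their neighbors, and each may output $1$ (in the MIS), $0$ (not in the MIS) or $\bot$ (abort). Neighbors see these messages and outputs at the start of the next round. An output is final, and a node that has produced one takes no further part.

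If some node stays undecided forever, every utility is $0$. Otherwise node $i$, which values membership at $v_i>0$, receives the first applicable value in the list
\[
u_i=\begin{cases}
0 & \text{if $i$ or one of its neighbors outputs $\bot$,}\\
0 & \text{if $i$ outputs $0$ and some neighbor outputs $1$,}\\
v_i & \text{if $i$ outputs $1$ and all its neighbors output $0$,}\\
-\infty & \text{otherwise.}
\end{cases}
\]

\subsection{The Game and Rationality Resilience}

A \emph{history} records all messages and outputs of finitely many initial rounds, whether or not they obey any algorithm. A \emph{strategy} of a node maps the part of the history that the node has observed to a distribution over its actions. A \emph{strategy algorithm} prescribes a strategy for every node.

\begin{definition}[Rationality Resilience {\cite[Definitions 2.9 and 2.10]{SP}}]\label{def:rr}
A strategy algorithm is \emph{rationality resilient} if it has the following properties. The last three concern executions without deviations.
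\begin{enumerate}
\item \textbf{Belief-Independent Sequential Equilibrium.} Let $h$ be any history and $i$ any node undecided at $h$. If the other nodes follow the algorithm from $h$ on, then no strategy gives $i$ a higher expected utility than following it too.
\item \textbf{Termination.} With high probability, all nodes output within finitely many rounds.
\item \textbf{Correctness.} On termination, the nodes with output $1$ form an MIS and the others have output $0$.
\item \textbf{Positive Inclusion Probability.} In every round in which no neighbor of a node has yet output $1$, the node has a positive probability of ending with output $1$.
\end{enumerate}
\end{definition}

In~\cite{SP}, Property 1 is stated for every belief of $i$, that is, every distribution over the histories consistent with its observations. The two forms are equivalent: take point masses in one direction and average in the other. As in the proofs of~\cite{SP}, the probability in Property 4 is not conditioned on the messages of the current iteration of the algorithm. We condition it on the earlier iterations and on all outputs so far. ``With high probability'' means with probability at least $1-n^{-a}$, for any chosen constant $a$.

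\subsection{Related Work}

The model, both algorithms and the threat of aborting are due to Salevemula and Pai~\cite{SP}. Parts (i) and (iii) of our Lemma~\ref{lem:basic} correspond to their Lemmas 3.3 and 3.4. Earlier, Collet, Fraigniaud and Penna~\cite{CFP} proved that trembling-hand perfect equilibria exist for greedily solvable local tasks, including MIS, in a model where tentative labels can be revised.

Property 1 is the analogue of the belief-free equilibria of Ely, H\"orner and Olszewski~\cite{EHO} in repeated games. Halpern and Vila\c{c}a~\cite{HV} obtain a sequential equilibrium for consensus by changing what an agent does after its own deviations, and our first amendment is in the same spirit.

Our coupling rests on the familiar fact that a sum in a finite group is uniform as soon as one independent summand is. This is the principle of jointly controlled lotteries~\cite{AM}, which Abraham, Dolev and Halpern~\cite{ADH} use for leader election. The edge count in Theorem~\ref{thm:time} is that of M\'etivier et al.~\cite{MRSZ} (see also \cite[Appendix A]{Gha}), adjusted for ties.

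\section{A Strategy Algorithm for MIS Built from Contests}\label{sec:rps}

The two algorithms differ only in how neighbors compete, so we describe them together. Each \emph{iteration} consists of a contest, then a \emph{join round}, then a \emph{reply round}.

\begin{definition}[Contest]
A \emph{contest} is a fixed number of rounds with prescribed messages. In the join round that follows, every undecided node runs a \emph{check} on the messages it has seen, and every edge between undecided nodes has a \emph{result}: one endpoint \emph{beats} the other, or they tie. Both endpoints compute the same result, whatever messages were sent.
\end{definition}

An output $1$ of node $k$ is \emph{legal} for an undecided neighbor $j$ if it is made in a join round in which $k$ beats $j$. Every node has a \emph{flag}, which is initially down and is never lowered once raised. Algorithm~\ref{alg} gives the strategy. A node sends messages only in Step 4.

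\begin{algorithm}[ht]
\caption{One round of the strategy algorithm for an undecided node $j$}\label{alg}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Flag.} Raise the flag if
 \begin{enumerate}[label=(\alph*),nosep]
 \item this is a join round and $j$'s check fails, or
 \item a neighbor has output $\bot$, or has output a $1$ that is not legal for $j$, or
 \item $j$ was told to output $0$ in an earlier round.
 \end{enumerate}
\item \textbf{Leave.} This step applies from the first join or reply round in which $j$ sees a neighbor with output $1$ or $\bot$, and in all later rounds. Output $\bot$ if the flag is up, and $0$ if it is down.
\item \textbf{Join.} Otherwise, in a join round, output $1$ if $j$ beats all its undecided neighbors.
\item \textbf{Compete.} Otherwise, in a contest round, send the prescribed messages.
\end{enumerate}
\end{algorithm}

\paragraph*{The RPS Contest}
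This contest has one round. Node $j$ sends an independent uniform move $s_j(k)\in\mathbb Z_3$ to each undecided neighbor $k$, and beats $k$ if $s_j(k)-s_k(j)=1$. A valid move beats a missing or invalid one, and two missing or invalid moves tie. The check of $j$ fails if some undecided neighbor sent it no valid move.

With this contest, Algorithm~\ref{alg} is \cite[Algorithm 1]{SP} with one amendment, rule (c). There are also two differences of presentation. All reasons to abort are gathered in the flag. A node whose neighbors have all output $0$ waits for a join round to output $1$, which affects no other node and no utility.

\subsection{Rationality Resilience of the RPS Algorithm}

\begin{theorem}\label{thm:rps}
Algorithm~\ref{alg} with the RPS contest is rationality resilient. Without deviations, it terminates in $O(3^{\Delta}\log n)$ rounds with high probability.
\end{theorem}

The theorem follows from Theorems~\ref{thm:eq} and~\ref{thm:honest}, which hold for every \emph{fair} contest, and from Lemma~\ref{lem:rps}, which shows that RPS is fair. We begin with three direct consequences of the rules.

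\begin{lemma}\label{lem:basic}
Let $j$ be undecided at a history $h$ and follow Algorithm~\ref{alg} from $h$ on.
\begin{enumerate}[label=(\roman*),nosep]
\item If $j$ outputs $0$, it does so in a reply round and with its flag down.
\item If $j$ outputs in a contest round, this is the first round after $h$.
\item If all nodes follow the algorithm from $h$ on, then $u_j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The flag is down by Step 2, so by rule (b) some neighbor has output a legal $1$. Node $j$ was told to output $0$ in the reply round right after that output. By rule (c), this is the present round.

(ii) Step 2 must have applied earlier and been disobeyed, which can only happen within $h$. It then applies in the first round after $h$.

(iii) Node $j$ outputs $0$ only next to a $1$. If $j$ outputs $1$, then no neighbor does so earlier or later, because a node that sees a $1$ never joins. No neighbor does so in the same round, because $j$ beats it.
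\end{proof}

Fix a history $h$, a node $i$ undecided at $h$, and a strategy $\sigma$ for $i$. We compare two random continuations of $h$ in which all other nodes follow the algorithm. In the \emph{deviating run} $D$, node $i$ plays $\sigma$. In the \emph{honest run} $H$, it follows the algorithm. A run is \emph{winning} if $i$ outputs $1$ and all its neighbors output $0$. By Lemma~\ref{lem:basic}(i):
\begin{equation}\label{star}
\parbox{0.85\textwidth}{If $D$ is winning, then in $D$ every neighbor of $i$ that is undecided at $h$ keeps its flag down until it outputs $0$ in a reply round.}\tag{$*$}
\end{equation}

\begin{definition}[Fair Contest]
A contest is \emph{fair}, with parameter $p>0$, if it has the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Suppose all nodes follow the algorithm from a history $h$ on. In every sufficiently late iteration, and in every iteration if $h$ is empty, each undecided node beats all its undecided neighbors with probability at least $p$, given the earlier iterations.
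\item If no node ever deviates, no check fails.
\item For all $h$, $i$ and $\sigma$, the runs $D$ and $H$ can be coupled so that the following holds. Suppose $D$ is winning, $\tau$ is a join round after $h$ in which $i$ is undecided, and the runs have the same outputs in every round before $\tau$. Then in round $\tau$ the checks of the nodes other than $i$ agree in the two runs, and so do the results on edges not containing $i$. On edges containing $i$, the result in $H$ is at least as good for $i$ as in $D$, in the order loss $<$ tie $<$ win.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rps}
The RPS contest is fair with $p=3^{-\Delta}$.
\end{lemma}

\begin{proof}
Honest moves are valid and give independent uniform results. With Lemma~\ref{lem:basic}(ii), this proves (F1) and (F2).

For (F3), draw an independent uniform $X_e\in\mathbb Z_3$ for each iteration and each edge $e$, to be used in both runs. Write $e=\{j,k\}$ with $j\ne i$. When $j$ is to send a move to $k$, generate it as $s_j(k)=s_k(j)+X_e$, reading a missing or invalid $s_k(j)$ as $0$. Draw all other moves as usual. Given the past and the action of $i$, the moves of the other nodes are still independent and uniform, so each run has the correct distribution.

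If the contest preceding $\tau$ lies in $h$, it is the same in both runs. Otherwise, by \eqref{star}, in $D$ node $i$ sent valid moves to all its neighbors that are undecided in round $\tau$. So in both runs all moves between undecided nodes are valid, no check fails, and the result on $e$ is determined by $X_e$.
\end{proof}

\begin{theorem}\label{thm:eq}
With any fair contest, Algorithm~\ref{alg} is a Belief-Independent Sequential Equilibrium.
\end{theorem}

\begin{proof}
Couple $D$ and $H$ as in (F3). We show that \emph{if $D$ is winning, then so is $H$}. This is enough. A node that beats all its undecided neighbors outputs in that round, so $H$ terminates almost surely by (F1). Hence, by Lemma~\ref{lem:basic}(iii),
\[
\mathbb E[u_i(D)]\le v_i\Pr[D\text{ is winning}]\le v_i\Pr[H\text{ is winning}]=\mathbb E[u_i(H)].
\]

Let $D$ be winning, and let $\rho$ be the first round in which $i$ outputs in at least one of the runs. We claim that in every round $\tau\le\rho$, the nodes other than $i$ have the same flags and outputs in both runs. Assume this for the rounds before $\tau$. Rule (a) acts identically by (F3). So does rule (b), since every $1$ output after $h$ by a node other than $i$ is legal. Rule (c) is triggered only by disobedience within $h$. Thus the flags agree, and so does Step 2. In Step 3, a non-neighbor of $i$ has the same results in both runs. A neighbor of $i$ does not join in $D$, and its results in $H$ are no better, so it does not join in $H$ either. This proves the claim.

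In particular, up to and including round $\rho$, neighbors of $i$ output only $0$ in both runs. Let $U$ be the common set of neighbors of $i$ that are undecided in round $\rho+1$.

\emph{Suppose that $i$ outputs in round $\rho$ of $H$.} Step 2 does not apply to $i$, so $\rho$ is a join round and $i$ outputs $1$. Let $j\in U$. By \eqref{star} and the claim, in round $\rho$ of $H$ the flag of $j$ is down and no neighbor of $j$ outputs $\bot$. Every $1$ output in that round is legal. So $j$ outputs $0$ in the reply round, and $H$ is winning.

\emph{Suppose that $i$ outputs in round $\rho$ of $D$ only.} If $U$ is empty, all neighbors of $i$ have output $0$ in $H$. Then $i$ joins in the next join round, and $H$ is winning. If $U$ is not empty, then by \eqref{star} the $1$ that $i$ outputs in $D$ is legal for every node of $U$. So $\rho$ is a join round and $i$ beats all of $U$ in $D$. By \eqref{star} again, no neighbor of $i$ outputs in this round, so $U$ contains all its undecided neighbors. By (F3), $i$ beats them in $H$ too and outputs in round $\rho$, a contradiction.
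\end{proof}

\begin{remark}
If no node undecided at $h$ has withheld a prescribed $0$, rule (c) never fires at a node that follows the algorithm from $h$ on. So the unamended RPS algorithm of~\cite{SP} satisfies Property 1 at every such history.
\end{remark}

\subsection{The Algorithm under No Deviations}

\begin{theorem}[Termination, Correctness and Inclusion]\label{thm:honest}
With any fair contest, Algorithm~\ref{alg} has Properties 2--4 of Definition~\ref{def:rr}. Without deviations, it terminates in $O(p^{-1}\log n)$ iterations with high probability.
\end{theorem}

\begin{proof}
By (F1) and a union bound, some node is undecided after $T$ iterations with probability at most $n(1-p)^T$. This is at most $n^{-a}$ for $T\ge(a+1)p^{-1}\ln n$.

No check fails, every $1$ is legal, and no $0$ is withheld. Since an output $\bot$ requires a raised flag, no flag can be the first to go up. So nobody outputs $\bot$. Lemma~\ref{lem:basic}(iii) now says that on termination no two neighbors have output $1$ and every $0$ is adjacent to a $1$. This is correctness.

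Finally, suppose no neighbor of $j$ has output $1$. Then $j$ has output $1$ or is undecided. In the second case it reaches the next join round (the present round, if that is one) without seeing a $1$. No outputs are made during a contest, so by (F1) it joins there with probability at least $p$.
\end{proof}

\section{The Faster Algorithm using Signatures}\label{sec:rank}

To remove the dependence on $\Delta$, the second algorithm of~\cite{SP} gives each node a single rank that all its neighbors can verify. Only the contest changes.

\paragraph*{Additional Assumptions}
As in~\cite{SP}, a node can only broadcast to all its neighbors, and every node knows all identifiers and public keys. Signatures are ideal: a node can send a message signed by another node only after receiving it. The analysis in~\cite{SP} uses this implicitly. A \emph{string} has $b=\lceil c\log_2 n\rceil$ bits, for a constant $c\ge2$, and strings are compared as integers.

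\subsection{Rationality Resilience of the Rank-based Algorithm}

A \emph{ticket for $j$} is a message $(t,k,j,r)$ signed by a node $k\neq j$, where $t$ is an iteration number and $r$ is a string. The \emph{rank contest} of iteration $t$ has three rounds.
\begin{itemize}
\item \textbf{Round 1.} Node $j$ broadcasts the name $\mathrm{opp}(j)$ of an undecided neighbor, its \emph{opponent}, chosen by any fixed rule. If there is no such neighbor, it names nobody.
\item \textbf{Round 2.} Node $j$ broadcasts a uniform string $r_j$. For each neighbor that named $j$, it also broadcasts a ticket for iteration $t$ with a fresh uniform string.
\item \textbf{Round 3.} Node $j$ broadcasts its ticket from $\mathrm{opp}(j)$, if it has one.
\end{itemize}
Here $\mathrm{opp}(j)$ and $r_j$ refer to what $j$ actually broadcast, and they are undefined unless it sent exactly one name and exactly one string, respectively. If both are defined and $j$'s Round 3 broadcast is a ticket $(t,\mathrm{opp}(j),j,r)$, then $j$ has the \emph{valid} rank $R_j=r_j\oplus r$. Otherwise its rank is invalid and counts as the all-ones string. On each edge, the strictly smaller rank beats the other.

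A ticket for $j$ is \emph{due} if it is the only ticket for $j$ in the Round 2 broadcast of $\mathrm{opp}(j)$, is signed by $\mathrm{opp}(j)$, and carries the current iteration number. Any other ticket for $j$ that $j$ receives is \emph{spare}. The check of $j$ fails if it named an opponent in this iteration and got no due ticket, if it has ever received a spare ticket, or if an undecided neighbor has an invalid rank.

Spare tickets exist only after a deviation and are not treated in~\cite{SP}. Besides failing its check, their holder uses them to minimize its rank. If $j$ already holds a ticket for iteration $t$ in Round 1, it names the signer. If in Round 2 it already holds one signed by $\mathrm{opp}(j)$, it \emph{copies} that ticket's string as $r_j$. In Round 3 it sends a ticket that gives the least valid rank, if there is one. So copying leads to rank $0$.

Apart from rule (c) and the treatment of spare tickets, this is the rank-based algorithm of \cite[Section 4]{SP}. Where its prose and pseudocode differ or leave details open, the description above fixes a reading.

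\begin{theorem}\label{thm:rank}
Under the additional assumptions above, Algorithm~\ref{alg} with the rank contest is rationality resilient. Without deviations, it terminates in $O(\log n)$ rounds with high probability.
\end{theorem}

By Theorems~\ref{thm:eq} and~\ref{thm:honest}, it remains to prove fairness (Lemma~\ref{lem:rank}) and the running time (Theorem~\ref{thm:time}).

\begin{lemma}\label{lem:rank}
The rank contest is fair.
\end{lemma}

\begin{proof}
A history contains finitely many tickets, and nodes that follow the algorithm issue no spare ones. So, by Lemma~\ref{lem:basic}(ii), in the iterations considered in (F1) the undecided nodes that have undecided neighbors receive due tickets and have valid, independent, uniform ranks. This gives (F2), and (F1) with $p=2^{-bn}$.

For (F3), draw an independent uniform string $X_j$ for each iteration and each node $j$, to be used in both runs. In Round 2, if $j\neq i$ is to draw $r_j$ and is sent a due ticket with string $r$, generate $r_j=r\oplus X_j$. If $i$ is to be sent a ticket, generate its string as $r_i\oplus X_i$, reading an undefined $r_i$ as $0$. Draw all other strings as usual. Given the past and the action of $i$, the strings drawn by the other nodes are still independent and uniform, so each run has the correct distribution.

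Let $\tau$ be as in (F3), and consider the nodes undecided in round $\tau$. By \eqref{star}, those adjacent to $i$ pass their checks in $D$. So, just as in $H$, after $h$ node $i$ has sent them the tickets due in this iteration and no spare ones. Hence in both runs each of the nodes considered holds exactly the spare tickets it held at $h$.

If Round 2 of this iteration lies in $h$, then the nodes other than $i$ have the same tickets and ranks in both runs. Node $i$ has the same tickets to choose from, so if its rank is valid in $D$, it is valid and no larger in $H$. We show that the same conclusions about ranks hold when Round 2 comes after $h$.

A node $j\ne i$ copies in both runs or in neither. If it does not copy, it gets a due ticket in both runs or in neither. Indeed, an opponent named no later than the first round after $h$ is the same in both runs, and one named later always answers, by Lemma~\ref{lem:basic}(ii) and what we saw about $i$. So the rank of $j$ is the same in both runs: it is $0$ if $j$ copies, and otherwise it is $X_j$ or invalid according as the due ticket arrives or not.

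Now suppose that $R_i$ is valid in $D$. If $i$ copies in $H$, it has rank $0$ there. If not, it had no usable spare ticket, so in $D$ it used a due ticket and $R_i=X_i$. In $H$ its opponent is then an undecided neighbor (the same as in $D$, if Round 1 lies in $h$). By \eqref{star} this neighbor does not leave during the contest, so it sends the due ticket and $R_i=X_i$ in $H$ as well.

Finally, if $i$ has an undecided neighbor in round $\tau$, then $R_i$ is valid in $D$ by \eqref{star}. If it has none, $R_i$ enters no result and no other node's check. A node with a spare ticket fails its check in both runs. All other checks depend only on the arrival of due tickets and the validity of ranks, so (F3) follows.
\end{proof}

\subsection{Round Complexity without Deviations}

\begin{theorem}[Termination]\label{thm:time}
Without deviations, Algorithm~\ref{alg} with the rank contest terminates in $O(\log n)$ rounds with high probability.
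\end{theorem}

\begin{proof}
We use the count of~\cite{MRSZ}. At the start of an iteration, let the graph induced by the undecided nodes have $m$ edges, neighborhoods $N(j)$ and degrees $d_j$. The ranks of its non-isolated nodes are independent and uniform over at least $n^2$ values, so they are all distinct with probability at least $1/2$.

For adjacent $k$ and $j$, let $A_{kj}$ be the event that $k$ has the strictly smallest rank in $N(k)\cup N(j)$. By symmetry, $\Pr[A_{kj}]\ge 1/(2(d_k+d_j))$. On this event $k$ joins, and $j$ leaves together with its $d_j$ edges. For fixed $j$ the events $A_{kj}$ are disjoint, so each edge is counted at most once from each endpoint. The expected number of edges removed is therefore at least
\[
\frac12\sum_{\text{edges }\{k,j\}}\bigl(d_j\Pr[A_{kj}]+d_k\Pr[A_{jk}]\bigr)\ \ge\ \frac m4 .
\]
After $T$ iterations, an edge thus remains with probability at most $n^2(3/4)^T$, which is at most $n^{-a}$ for some $T=O(\log n)$. Once no edge remains, all undecided nodes join in the next iteration. Each iteration has five rounds.
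\end{proof}

\section{Conclusion and Future Work}

Once their behavior after deviations is amended, the two algorithms of Salevemula and Pai are resilient for the same reason. A node is paid only if none of its neighbors raises a flag, and a deviation that raises no flag cannot improve the results of its contests.

The proof covers deviations by one node at a time, and for the rank contest it relies on ideal signatures. It would be interesting to find a fair contest that gives $O(\log n)$ rounds on all graphs without signatures. By Theorem~\ref{thm:eq}, such a contest would need no new equilibrium analysis.

\appendix
\section{Why Amendments are Needed}\label{app}

\paragraph*{A withheld output}
This example applies to both algorithms as printed in~\cite{SP}. There, a node that is told to output $0$ receives the same instruction in every later round in which it is still undecided.

Take the path $k,j,i,\ell$. In the first iteration, $k$ beats $j$, $j$ beats $i$, and $i$ beats $\ell$, so only $k$ joins. Node $j$ deviates by withholding its $0$ and playing the second contest as usual. Again $j$ beats $i$ and $i$ beats $\ell$. Let $h$ be the history just before the second join round, and let the belief of $i$ be concentrated on $h$.

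Returning to the algorithm, $j$ outputs $0$ in this round. If $i$ outputs $1$ now, then $\ell$, which lost to $i$, outputs $0$, and $i$ receives $v_i$. If $i$ follows the algorithm, it does not join, because it lost to $j$. It is then left in a symmetric game with $\ell$ and expects $v_i/2$. So Property 1 fails at $h$.

The proof of \cite[Lemma 3.3]{SP} asserts that $0$ is output only in the last round of an iteration, which is not so after $h$. Rule (c) makes the assertion true. It costs $j$ nothing, since $j$ already has a neighbor in the MIS.

\paragraph*{A spare ticket}
Take the path $k,i,\ell$ in the rank-based algorithm, and let all ranks tie in the first iteration. In its last round, $k$ deviates by sending $i$ a ticket for the second iteration and outputting $0$. If $i$ ignores this ticket, it expects $v_i/2$. It can instead name $k$, copy the string and obtain rank $0$. Node $\ell$ cannot see that $k$ has left, so $i$ receives $v_i$ with probability at least $1-2^{-b}>1/2$. Ignoring spare tickets is therefore not optimal after every history.

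\end{document}
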